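\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\alloc}{\mathit{alloc}}
\newcommand{\fvt}{\mathit{fv}_{\T}}
\newcommand{\nq}{\not\approx}
\newcommand{\PU}[4]{\Phi^{#3}_{#1\multimap #2}[#4]}
\newcommand{\rn}[1]{\textup{\texttt{#1}}}
\newcommand{\leaf}{\mathtt{leaf}}
\newcommand{\tree}{\mathtt{tree}}
\newcommand{\safe}{\mathtt{safe}}
\newcommand{\avoid}{\mathtt{avoid}}
\newcommand{\scan}{\mathtt{scan}}
\newcommand{\chk}{\mathtt{check}}
\newcommand{\noloop}{\mathtt{noloop}}
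\newcommand{\rest}{\mathtt{rest}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\Le}{\mathsf{L}}
\newcommand{\Fo}{\mathsf{F}}

\begin{document}

\title{Rational Provability Is Undecidable in the Echenim--Peltier Calculus for Separation Logic With Disequations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echenim and Peltier have defined a cut-free sequent calculus for Separation Logic with inductive definitions of bounded tree width and theory reasoning. Over the empty theory, it proves every valid sequent by a rational proof tree of doubly exponential size. We study this calculus in the presence of disequations, where validity is still decidable, and obtain three results.
(i) It is undecidable whether a valid sequent has a rational proof tree. This holds in every theory, for sequents whose left-hand side is a fixed predicate denoting binary trees and whose only theory atoms are logically redundant disequations.
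(ii) If inferences can be checked effectively, then no computable function bounds the size of the smallest rational proof tree, when there is one. The same sequents have proofs of polynomial size once the disequations are deleted or a cut rule is added.
(iii) There are valid sequents with non-recursive left-hand sides for which the number of distinct sequents in every proof tree is at least triply exponential in the width.
\end{abstract}

\section{Introduction}

In Separation Logic (SL) \cite{IO01,Rey02}, the data structures of a program are described by inductively defined predicates, and verification conditions are entailments between formulas containing these predicates. Such entailments are decidable if the inductive rules are progressing, connected and established, and if the only constraints on locations are equations and disequations \cite{IRS13}. The problem is then $2$-$\mathsf{EXPTIME}$-complete \cite{EIP20,MPZ23}. Echenim and Peltier \cite{EP} have devised a sequent calculus for these rules which also handles constraints from an arbitrary theory. Its proof trees may be infinite, as in \cite{BS11}. The rational ones, which have finitely many subtrees up to renaming, are those that a prover can find by detecting loops. Two termination results are proved in \cite{EP}. If the theory is empty, then a valid sequent of width $N$ has a rational proof tree of size $2^{2^{O(N^3)}}$. If the theory is closed under negation and the left-hand side is not recursive, then a valid sequent has a finite proof tree. The article closes by asking for classes of entailments over nonempty theories on which the procedure terminates.

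One obstacle is known: validity is undecidable for many theories, such as the order on the natural numbers \cite{EP22}. This says nothing about fragments in which validity is decidable. For other cyclic calculi, particular sequents are known to be provable with cuts but not without, both in SL \cite{KNTU20} and in first-order logic \cite{OBT}. Such examples do not determine whether the provable sequents can be recognized, or how large their proofs may be.

The present paper answers both questions for the calculus of \cite{EP}. We only use disequations, which belong to every theory considered there, so that all our sequents lie in the decidable fragment. The results are the following.
\begin{compactenum}
\item The existence of a rational proof tree is undecidable, even for valid sequents (Theorem~\ref{thm:undec}). The left-hand side is a fixed predicate for binary trees, the predicates have arity at most $4$, and deleting the disequations does not change the models of any formula of the sequent. Thus no condition on the theory alone ensures termination, and no decidable class of sequents captures it exactly.
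\item Provided inferences can be checked effectively, the doubly exponential bound cannot be replaced by any computable bound, even for the sequents that do have a rational proof tree (Theorem~\ref{thm:size}). Our sequents have proofs of polynomial size without their disequations, and also with cuts (Lemma~\ref{lem:erased} and Proposition~\ref{prop:cut}). Each of these two changes therefore gives a non-recursive speed-up.
\item The doubly exponential bound also fails in the second terminating case. There are valid sequents of width $N$ with non-recursive left-hand sides whose proof trees all contain $2^{2^{2^{\Omega(N)}}}$ distinct sequents (Theorem~\ref{thm:finite}).
\end{compactenum}

The proofs rest on one observation. When the calculus decomposes a separating conjunction, a premise does not record which locations were allocated by the other conjunct. A proof with bounded left-hand sides must then deal with ``heaps'' in which a location is allocated many times. Allocated locations start to behave like data values that can be repeated, and such repetitions can encode computations.

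Several ingredients are borrowed. Interpreting $*$ by the sum of multisets is an instance of the monoid semantics of bunched implications \cite{OP99}. Checking that two sequences of data agree, by searching for two matching positions whose successors do not match, is the technique used in \cite{NSV04} for register automata and in \cite{EP22} for SL. The step from undecidability to a non-recursive size gap is classical \cite{Har80}. What has to be added is a way of forcing every rational proof to consider the repetitions, and a way of testing equality with redundant disequations only.

\section{Preliminaries}

We recall the definitions of \cite{EP}, specialized to records with two fields and to disjunction-free formulas. The calculus and the numbered statements that we quote are those of the arXiv version dated June 2022.

\subsection{Syntax and Semantics}

We fix a countably infinite set of \emph{locations}. A \emph{theory} $\T$ is a set of symbols interpreted as relations on locations. It always contains $\approx$, $\nq$ and $\mathtt{false}$. Formulas are built with $*$ and $\exists$ from $\emp$, points-to atoms $x\mapsto(y,z)$, predicate atoms $p(x,\vec y)$ and $\T$-atoms. The connective $*$ is associative and commutative, with unit $\emp$. Points-to atoms and predicate atoms are \emph{spatial}, and $x$ is their \emph{root}. A \emph{$\T$-formula} is a possibly empty separating conjunction of $\T$-atoms.

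\begin{definition}
A finite set $\R$ of inductive rules is \emph{simple} if each rule has the form
\[
p(x,\vec u)\Leftarrow\exists y_1\dots y_k.\ x\mapsto(a,b)*\alpha_1*\dots*\alpha_k*\chi,
\]
where the $y_i$ are pairwise distinct and belong to $\{a,b\}$, each $\alpha_i$ is a predicate atom with root $y_i$, and $\chi$ is a possibly empty conjunction of disequations.
\end{definition}

All our sets of rules are simple. Such sets are progressing, connected, established and $\alloc$-compatible in the sense of \cite{EP}, and the set $\alloc(\phi)$ used there is the set of free roots of the spatial atoms of $\phi$.

A \emph{store} $\s$ maps variables to locations. A \emph{cell} is a triple $(\ell,\ell_1,\ell_2)$ of locations, with \emph{address} $\ell$. It is a \emph{loop} if $\ell=\ell_1=\ell_2$. A \emph{heap} $\h$ is a finite set of cells with distinct addresses, and $\dom(\h)$ is the set of these addresses. Satisfaction $(\s,\h)\models\phi$ is standard: a points-to atom describes a single cell, a $\T$-formula holds if it is true under $\s$ and $\h$ is empty, $*$ divides the heap into two parts, and predicates are interpreted inductively. A sequent $\phi\vdash\Gamma$ over $\R$ is \emph{valid} if every model of $\phi$ with an injective store satisfies a formula of $\Gamma$. The order of the formulas in $\Gamma$ is irrelevant.

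Symbols are words over a fixed finite alphabet, and sizes are lengths of words. The \emph{size} of a sequent includes that of $\R$. Its \emph{width} is the maximum of the sizes of its formulas, the sizes of the individual rules and the number of its free variables. It is \emph{left-terminating} if no predicate reachable from its left-hand side is recursive.

\subsection{Partially Unfolded Atoms}

Right-hand sides may contain \emph{PU-atoms} $\PU{\beta}{\alpha}{\vec u}{\vec v}$, which denote the unfoldings of a predicate atom $\alpha$ from which a conjunction $\beta$ of predicate atoms has been left out. The vector $\vec u$ consists of distinct formal parameters and contains the variables of $\alpha$ and $\beta$. The free variables are the actual parameters $\vec v$. Let $\theta$ map $\vec u$ to $\vec v$. The root of the PU-atom is that of $\alpha\theta$, and if $\beta=\emp$ then the PU-atom is identified with $\alpha\theta$. Unused parameters may be added or removed. If $\alpha$ unfolds in one step into $\exists\vec y.(\beta'*\gamma)$, and $\beta'\sigma=\beta$ for a substitution $\sigma$ of some variables of $\vec y$, then the PU-atom \emph{unfolds} into $\exists\vec y'.\gamma\sigma\theta$, where $\vec y'$ lists the remaining variables of $\vec y$.

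The set $\fvt(\psi)$ consists of the free variables of $\psi$ that occur in a $\T$-atom of $\psi$ or of one of its unfoldings. For this purpose a PU-atom is replaced by $\alpha\theta$.

The set $\mathrm{split}_x(\psi)$ is defined as follows. Consider a PU-atom as above whose root is not $x$, and a formal parameter $y$ with $y\theta=x$, which may be a new one. Its splits are the formulas
\begin{equation}\label{eq:split}
\exists\vec z.\ \PU{\beta_1*\alpha'}{\alpha}{\vec u,\vec z}{\vec v,\vec z}*\PU{\beta_2}{\alpha'}{\vec u,\vec z}{\vec v,\vec z},
\end{equation}
where $\beta=\beta_1*\beta_2$, the atom $\alpha'$ has root $y$ and a predicate reachable from that of $\alpha$, and $\vec z$ lists the variables of $\alpha'$ outside $\vec u$. A spatial atom or PU-atom with root $x$ is its own only split, and the other atoms have none. A conjunction is split by splitting one conjunct. A formula $\exists z.\psi$ is split by splitting either $\psi$ under the quantifier, or $\psi\{z\leftarrow x\}$. The results are put in prenex form, and those with a repeated free root are deleted.

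\subsection{The Calculus}

We describe the rules from the conclusion to the premises. We write $\chi\models^i\xi$ if $\chi$ implies $\xi$ under all injective stores.

\begin{compactdesc}
\item[\rn{Sk}.] The sequent $\exists x.\phi\vdash\Gamma$ has the premises $\phi\{x\leftarrow x'\}\vdash\Gamma$, where $x'$ ranges over its free variables and one fresh variable.
\item[\rn{UL}.] The sequent $\alpha*\phi\vdash\Gamma$ has the premises $\gamma*\phi\vdash\Gamma$, in prenex form, for all one-step unfoldings $\gamma$ of the predicate atom $\alpha$.
\item[\rn{SC}.] Assume $\alloc(\phi_1)\neq\emptyset$ and $\alloc(\phi_2)\neq\emptyset$. Let $\mathcal I,\mathcal J$ be antichains of subsets of $\{1,\dots,n\}$ such that, for every $X\subseteq\{1,\dots,n\}$, either $X$ includes a member of $\mathcal I$ or its complement includes a member of $\mathcal J$. Then $\phi_1*\phi_2\vdash\psi_1*\psi_1',\dots,\psi_n*\psi_n'$ has the \emph{first premises} $\phi_1\vdash(\psi_j)_{j\in I}$ for $I\in\mathcal I$, and the \emph{second premises} $\phi_2\vdash(\psi'_j)_{j\in J}$ for $J\in\mathcal J$.
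\item[\rn{TS}.] The sequent $\phi*\chi'\vdash\Gamma$ has the premise $\phi*\chi\vdash\Gamma$, for $\T$-formulas with $\chi'\models^i\chi$ and $\chi\prec\chi'$. Here $\prec$ is a fixed well-founded order in which proper subconjunctions are smaller.
\item[\rn{TD}.] The sequent $\phi\vdash\chi*\psi,\Gamma$ has the premises $\phi*\chi\vdash\psi,\Gamma$ and $\phi*\chi'\vdash\Gamma$, for $\T$-formulas such that $\chi\vee\chi'$ is valid and $\chi\neq\emp$.\footnote{The last condition is implicit in \cite{EP}. Without it, a sequent could be its own premise.}
\end{compactdesc}
Five further rules have a single premise, obtained from $\phi\vdash\psi,\Gamma$ by replacing $\psi$.
\begin{compactdesc}
\item[\rn{W}.] The formula $\psi$ is deleted.
\item[\rn{HF}.] Some existential variables of $\psi$ are instantiated, so that a points-to atom of $\psi$ matches one of $\phi$.
\item[\rn{UR}.] If $\psi=\exists\vec x.(\Phi*\psi')$ and the root of the PU-atom $\Phi$ is free in $\phi$, then $\psi$ is replaced by the formulas $\exists\vec x.(\gamma*\psi')$, for all predicate-free one-step unfoldings $\gamma$ of $\Phi$.
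\item[\rn{HD}.] If $x\in\alloc(\phi)$ is not a root in $\psi$, then $\psi$ is replaced by the formulas of $\mathrm{split}_x(\psi)$.
\item[\rn{ED}.] If $\phi=\phi_1*\phi_2$ and $\psi=\exists\vec y.\exists x.\gamma$, then $\psi$ is replaced by the formulas $\exists\vec y.\gamma\{x\leftarrow z\}$ for $z$ free in both $\phi_1$ and $\phi_2$, together with some formulas
\begin{equation}\label{eq:ed}
\exists\vec y.\big((\exists x.\psi_1)*\psi_2\{x\leftarrow x'\}*\xi\big).
\end{equation}
Here $x'$ is fresh, $\gamma=\psi_1*\psi_2*\chi$ with $\psi_2\neq\emp$, the $\T$-formula $\xi$ implies the $\T$-formula $\chi$, and $x$ occurs neither in $\xi$ nor in $\fvt(\psi_2)$.
\end{compactdesc}
There are four axioms, in which $\chi$ and the $\xi_j$ are $\T$-formulas.
\begin{compactdesc}
\item[\rn{R}.] $\psi\sigma*\chi\vdash\exists\vec z.\psi,\Gamma$, where $\sigma$ has domain $\vec z$.
\item[\rn{D}.] $\phi_1*\phi_2\vdash\Gamma$, where $\alloc(\phi_1)\cap\alloc(\phi_2)\neq\emptyset$.
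\item[\rn{TC}.] $\phi*\chi\vdash\Gamma$, where $\chi\models^i\mathtt{false}$.
\item[\rn{EH}.] $\chi\vdash\exists\vec x_1.\xi_1,\dots,\exists\vec x_n.\xi_n,\Gamma$, where $\chi\models^i\bigvee_j\exists\vec x_j.\xi_j$.
\end{compactdesc}

\subsection{Proof Trees}

A \emph{proof tree} is a possibly infinite tree of inferences. It is \emph{rational} if it has finitely many subtrees up to a renaming of variables. Its \emph{size} is then the total size of its sequents, with one shortest representative for each class of renamings. Inferences are understood to be invariant under renaming.

A set of sequents is \emph{closed} if each member is the conclusion of an inference whose premises are renamings of members. By choosing one inference per member and unwinding, we see that a sequent has a rational proof tree iff it belongs to a finite closed set. To construct such a set it is enough to give, for each member, a nonempty finite derivation from renamings of members, since the intermediate sequents can then be added.

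We use the following consequence of \cite[Lemma 59]{EP}, according to which all rules other than \rn{UL} decrease a well-founded measure.

\begin{proposition}\label{prop:progress}
Every infinite branch of a proof tree contains infinitely many applications of \rn{UL}.
\end{proposition}

\section{Multi-Heaps}\label{sec:multi}

A \emph{multi-heap} is a finite multiset of cells, whose addresses need not be distinct. We denote the sum of multisets by $+$. In this section we show that the inferences on the right-hand side remain correct for multi-heaps.

For quantifier-free formulas we write $\gamma\to\gamma'$ if $\gamma'$ results from unfolding one predicate atom of $\gamma$ and replacing the existential variables of the rule by arbitrary variables.

\begin{definition}
The relation $(\s,H)\Vdash\psi$, for a multi-heap $H$, is defined like $\models$ for points-to atoms, $\T$-formulas and quantifiers. Moreover:
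\begin{compactitem}
\item $(\s,H)\Vdash\psi_1*\psi_2$ iff $H=H_1+H_2$ with $(\s,H_j)\Vdash\psi_j$ for $j=1,2$;
\item $(\s,H)\Vdash\PU{\beta}{\alpha}{\vec u}{\vec v}$ iff there are a predicate-free formula $\gamma$ with $\alpha\to^+\beta*\gamma$ and a store $\s'$ with $\s'(\vec u)=\s(\vec v)$ such that $(\s',H)\Vdash\gamma$.
\end{compactitem}
We write $(\s,H)\Vdash\Gamma$ if some formula of $\Gamma$ is satisfied.
\end{definition}

This relation depends only on the values of the free variables, commutes with substitutions, and is invariant under prenexing. A \emph{ground} expression is one in which variables have been replaced by locations. For a predicate atom, the definition says that $H$ is the multiset of cells of an \emph{unfolding tree} of the corresponding ground atom, that is, of a finite tree of ground instances of rules with true disequations. In particular, $\Vdash$ and $\models$ agree on heaps, for formulas in which every PU-atom is a predicate atom.

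\begin{lemma}\label{lem:right}
Let $\psi'$ be a formula that replaces $\psi$ in an application of \rn{HF}, \rn{UR}, \rn{HD} or \rn{ED}. Assume that $(\s,H)\Vdash\psi'$ and, in the case of \rn{ED}, that $\s(x')$ does not occur in $H$. Then $(\s,H)\Vdash\psi$.
\end{lemma}
\begin{proof}
An instance of an existential formula implies that formula, and $*$ and $\exists$ are monotone. This settles \rn{HF} and leaves one case for each of the other rules.

For \rn{UR}, assume that $(\s_1,H)\Vdash\gamma\sigma\theta$, where $\s_1$ agrees with $\s$ outside $\vec y'$. We have $\alpha\to\beta*\gamma\sigma$, so the PU-atom is satisfied with the witnesses $\gamma\sigma$ and $\s_1\circ\theta$.

For \rn{HD}, assume that (\ref{eq:split}) is satisfied. Then $\alpha\to^+\beta_1*\alpha'*\gamma_1$ and $\alpha'\to^+\beta_2*\gamma_2$, and $H=H_1+H_2$ with $(\s_j,H_j)\Vdash\gamma_j$. The stores $\s_1,\s_2$ agree on $\vec u,\vec z$ and map $\vec u$ to $\s(\vec v)$. After renaming the other variables of $\gamma_2$ apart from those of $\gamma_1$, we may take $\s_1=\s_2$. As $\alpha\to^+\beta*\gamma_1*\gamma_2$, the original PU-atom is satisfied.

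For \rn{ED}, we first prove the following property.
\begin{quote}
$(\dagger)$ If $(\s,H)\Vdash\psi$, $x\notin\fvt(\psi)$ and $\s(x)$ does not occur in $H$, then $\psi$ remains satisfied when the value of $x$ is changed arbitrarily.
\end{quote}
We use induction on $\psi$. The only nontrivial case is that of a PU-atom, with witnesses $\gamma$ and $\s'$. Let $u$ be a formal parameter with $u\theta=x$. Since $\s'(u)$ does not occur in $H$, the variable $u$ occurs in no points-to atom of $\gamma$. The rules are simple, so $u$ has not been substituted for any existential variable. An occurrence of $u$ in a $\T$-atom of $\gamma$ would thus be inherited from $\alpha$, which would give $x\in\fvt(\alpha\theta)$. Hence no such $u$ occurs in $\gamma$, and $(\dagger)$ follows.

Now assume that (\ref{eq:ed}) is satisfied, and let $\ell$ be the witness for $x$ in $\exists x.\psi_1$. The formula $\psi_2$ holds on its part of $H$ when $x$ has the value $\s(x')$, hence by $(\dagger)$ when $x$ has the value $\ell$. With this value $\xi$ is still true, and therefore so is $\chi$. Thus $\exists\vec y.\exists x.\gamma$ is satisfied.
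\end{proof}

In the rest of this section we consider a proof tree whose end-sequent has a single predicate atom on the left, and we assume that the rules reachable from this atom contain no disequation. Each left-hand side then has the form $\exists\vec y.(\phi_0*\chi)$, where $\phi_0$ is a conjunction of spatial atoms and the $\T$-formula $\chi$ contains no variable of $\vec y$.

\begin{definition}
A \emph{view} of such a sequent is a pair $(\s,G)$, where $\s$ is an injective store satisfying $\chi$, and $G$ is the multiset of ground atoms obtained from $\phi_0$ by applying $\s$ to the free variables and assigning arbitrary locations to $\vec y$. We write $H\Vdash G$ if $H$ satisfies the separating conjunction of these atoms.
\end{definition}

If $H\Vdash G$, then $(\s,H)$ satisfies the left-hand side. At an application of \rn{UL}, replacing the unfolded atom of $G$ by a ground instance of a rule body gives a view of the corresponding premise. At an application of \rn{SC}, we have $G=G_1+G_2$, where $(\s,G_1)$ is a view of the first premises and $(\s,G_2)$ is a view of the second premises. We call the eight other inference rules \emph{neutral}.

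\begin{lemma}\label{lem:local}
Let $(\s,G)$ be a view of a node $\phi\vdash\Gamma$.
\begin{compactenum}
\item Assume that the node is an axiom and that the atoms of $G$ have distinct roots. Then $H\Vdash G$ implies $(\s,H)\Vdash\Gamma$.
\item Assume that the rule is neutral, and let $\ell^*$ be a location that is not the value of a free variable of the sequent. Then some premise $\phi'\vdash\Gamma'$ has a view $(\s',G)$ such that $(\s',H)\Vdash\Gamma'$ implies $(\s,H)\Vdash\Gamma$, for all $H$ in which $\ell^*$ does not occur.
\item Assume that the rule is \rn{SC} and that $(\s,H_2)$ satisfies the right-hand sides of all second premises. Then there is a first premise $\phi_1\vdash\Gamma_1$ such that $(\s,H_1)\Vdash\Gamma_1$ implies $(\s,H_1+H_2)\Vdash\Gamma$, for all $H_1$. The same holds with the two groups of premises exchanged.
\end{compactenum}
\end{lemma}
\begin{proof}
(1) The axiom is not \rn{D}, because the roots are distinct, and it is not \rn{TC}, because $\s$ is injective and satisfies the $\T$-atoms on the left. For \rn{R} and \rn{EH} the claim follows from the side condition.

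(2) For \rn{Sk}, let $\ell$ be the location assigned to the quantified variable. If $\ell=\s(x')$ for a free variable $x'$ of the sequent, we take the premise for $x'$ and $\s'=\s$. Otherwise we take the premise for the fresh variable $x'$, and obtain $\s'$ from $\s$ by exchanging the values $\s(x')$ and $\ell$. This store is injective and agrees with $\s$ on the free variables of the conclusion. For \rn{ED}, we arrange in the same way that $\s'(x')=\ell^*$ and apply Lemma~\ref{lem:right}. For the other rules we let $\s'=\s$. With \rn{TD} we choose the first premise if $\chi$ is true under $\s$, and the second otherwise. With \rn{TS} the new $\T$-formula is true because $\s$ is injective. The case of \rn{W} is trivial, and Lemma~\ref{lem:right} covers \rn{HF}, \rn{UR} and \rn{HD}.

(3) The set $X=\{j\mid(\s,H_2)\Vdash\psi_j'\}$ meets every $J\in\mathcal J$. Hence it includes some $I\in\mathcal I$, and the premise for $I$ is as required. The side condition of \rn{SC} is symmetric under complementation of $X$.
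\end{proof}

For heaps we recover the soundness theorem of \cite{EP}, in the form that we need. If $\h$ is a heap and $\h\Vdash G$, then the \emph{deficit} of $(\h,G)$ is the number of cells of $\h$ minus the number of points-to atoms of $G$. It is nonnegative, and additive under decompositions of $\h$ and $G$.

\begin{lemma}\label{lem:sound}
If $(\s,G)$ is a view of a node $\phi\vdash\Gamma$ and $\h$ is a heap with $\h\Vdash G$, then $(\s,\h)\Vdash\Gamma$.
\end{lemma}
\begin{proof}
Consider a counterexample. The roots in $G$ are distinct because $\h$ is a heap, so the node is not an axiom. We find a counterexample at a premise. For a neutral rule we apply Lemma~\ref{lem:local}(2), with $\ell^*$ outside $\h$. For \rn{UL} we choose the rule instance by which $\h$ satisfies the unfolded atom. For \rn{SC} we write $\h=\h_1+\h_2$ with $\h_j\Vdash G_j$. Either $\h_2$ falsifies a second premise, or $\h_1$ falsifies the first premise given by Lemma~\ref{lem:local}(3). This produces an infinite branch along which the deficit never increases, and decreases at each application of \rn{UL}. This contradicts Proposition~\ref{prop:progress}.
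\end{proof}

\section{Encoding Queue Machines}

A \emph{queue machine} $M$ has a finite set of states and a first-in first-out queue of bits, initially empty. There are two final states $\acc$ and $\rej$. Every other state $q$ has successors $\delta(q,0)$ and $\delta(q,1)$ and is of one of two kinds. In a \emph{put state}, the machine appends a fixed bit $b(q)$ to the queue and moves to $\delta(q,0)=\delta(q,1)$. In a \emph{get state}, it removes the first bit $c$ and moves to $\delta(q,c)$, or blocks if the queue is empty. By adding two states, we ensure that the initial state $q_0$ is a put state and that its successor $q_1$ is a get state. The machine \emph{accepts} if it reaches $\acc$, and \emph{rejects} if it reaches $\rej$.

Queue machines effectively simulate Turing machines (see, e.g., \cite{Man74}), and the accepting and the rejecting Turing machines are recursively inseparable (see, e.g., \cite{Rog67}). This gives the following.

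\begin{proposition}\label{prop:insep}
No decidable set of queue machines contains all the rejecting machines and no accepting machine.
\end{proposition}

We work with ordered binary trees whose leaves are loops. An inner node is a \emph{cherry} if both children are leaves, a \emph{fork} if neither is, and a \emph{letter} otherwise. A letter carries the bit $0$ if its leaf is on the left and the bit $1$ if it is on the right. It also carries a \emph{datum}, which is the location of this leaf. These shapes are described by
\begin{align*}
\Ch&=x\mapsto(y,z)*\leaf(y)*\leaf(z), & \Le_0&=x\mapsto(y,z)*\leaf(y),\\
\Fo&=x\mapsto(y,z), & \Le_1&=x\mapsto(z,y)*\leaf(y).
\end{align*}

We now define a simple set of rules $\R_M$. The variables $y,z$ are existentially quantified wherever they occur, and bars separate the bodies of different rules. The state $q$ ranges over non-final states, $b$ and $c$ range over bits, and $q'$ stands for $\delta(q,c)$.
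\begin{align*}
\leaf(x)&\Leftarrow x\mapsto(x,x)\\
\tree(x)&\Leftarrow\Ch\ \mid\ \Le_c*\tree(z)\ \mid\ \Fo*\tree(y)*\tree(z)\\
\safe_q(x)&\Leftarrow\Ch\ \mid\ \Le_c*\safe_{q'}(z)\ \mid\ \Fo*\safe_q(y)*\safe_q(z)\\
\avoid(x,u,w)&\Leftarrow\Ch*y\nq u\ \mid\ \Ch*z\nq w\ \mid\ \Le_c*\avoid(z,u,w)\\
&\qquad\mid\ \Fo*\avoid(y,u,w)*\avoid(z,u,w)
\end{align*}
If $q$ is a put state, we add:
\begin{align}
\scan_q(x,v,w)&\Leftarrow\Le_c*\scan_{q'}(z,y,w)\notag\\
\scan_q(x,v,w)&\Leftarrow\Le_c*\chk^{b(q)}_{q'}(z,v,y,w)\label{r:select}\\
\chk^b_q(x,u,v,w)&\Leftarrow\Le_c*\chk^b_{q'}(z,u,v,w)\notag
\end{align}
If $q$ is a get state, we add:
\begin{align}
\scan_q(x,v,w)&\Leftarrow\Le_c*\scan_{q'}(z,v,y)\notag\\
\chk^b_q(x,u,v,w)&\Leftarrow\Le_c*\chk^b_{q'}(z,u,v,y)\notag\\
\chk^b_q(x,u,v,w)&\Leftarrow\Le_c*\avoid(z,u,w)*y\nq v\label{r:datum}\\
\chk^b_q(x,u,v,w)&\Leftarrow\Le_c*\avoid(z,u,w)\qquad\text{if }c\neq b\label{r:bit}
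\end{align}
Finally, for $p\in\{\scan_q,\chk^0_q,\chk^1_q\}$, we add:
\[
p(x,\vec u)\Leftarrow\Fo*p(y,\vec u)*\tree(z)\ \mid\ \Fo*\safe_q(y)*p(z,\vec u).
\]
The symbol $\safe_{\rej}$ is another name for $\tree$. The other predicates indexed by a final state have no rules.

\begin{definition}
We denote by $S_M$ the following sequent over $\R_M$:
\[
\tree(x)\vdash\safe_{q_0}(x),\ \scan_{q_0}(x,o,o).
\]
We denote by $S_M^\circ$ the same sequent over the rules obtained from $\R_M$ by deleting all disequations.
\end{definition}

The letters along a branch describe a tentative run of $M$, and $\safe_{q_0}$ states that no such run reaches $\acc$. The run is correct if the $k$-th get repeats the bit and the datum of the $k$-th put, for all $k$. The predicate $\scan$ searches for a violation. It keeps the data of the last put and the last get in $v$ and $w$. Rule (\ref{r:select}) selects a put, and Rules (\ref{r:datum}) and (\ref{r:bit}) select a get that differs from it. It remains to verify that the preceding put and the preceding get had the same datum. This test $u=w$ is replaced by $\avoid(z,u,w)$, which states that no cherry below $z$ has the leaves $(u,w)$.

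In a heap, data are never repeated, so the first get is already a violation. This is why $S_M$ is always valid. Correct runs only exist in multi-heaps.

\section{Constructing Rational Proof Trees}

\subsection{Derived Rules}

The \emph{frame rule} derives $\phi*\phi'\vdash\phi*\psi_1,\dots,\phi*\psi_n$ from $\phi'\vdash\psi_1,\dots,\psi_n$, where $\phi$ and $\phi'$ are nonempty conjunctions of spatial atoms. It is the instance of \rn{SC} with $\mathcal I=\{\{1\},\dots,\{n\}\}$ and $\mathcal J=\{\{1,\dots,n\}\}$, whose first premises are axioms \rn{R}.

The next two lemmas hold for $\R_M$ with or without its disequations. Let $\Delta$ be a sequence of predicate atoms with root $x$, and let $\rho$ be either $\emp$ or an atom $\leaf(d)$ with $d\neq x$. We write $\rho*\Delta$ for the sequence of formulas $\rho*\alpha$ with $\alpha$ in $\Delta$.

A \emph{case} is a formula $\pi*\phi_1*\phi_2$ such that $\tree(x)\to\pi*\phi_1*\phi_2$, where $\pi$ is the points-to atom and the roots in $\rho*\pi*\phi_1*\phi_2$ are distinct variables. We call the two new roots $y$ and $z$, as in the rules. They may occur in $\Delta$. In a given case, a \emph{successor} is a conjunction $\alpha_1*\alpha_2$ of predicate atoms such that $\alpha\to\pi*\alpha_1*\alpha_2*\chi$ for some $\alpha$ in $\Delta$, where $\chi$ is $\emp$ or a disequation between two distinct variables.

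\begin{lemma}\label{lem:step}
Choose a nonempty sequence $\Delta'$ of successors in each case. Then $\rho*\tree(x)\vdash\rho*\Delta$ has a nonempty finite derivation from the sequents $\rho*\phi_1*\phi_2\vdash\rho*\Delta'$. If $\Delta$ has at most two atoms and no successor is chosen twice, then its size is polynomial in that of $M$.
\end{lemma}
\begin{proof}
We apply \rn{UL} to $\tree(x)$, and then \rn{Sk} twice. The premises with a repeated root are axioms \rn{D}, and each of the others corresponds to a case.

Consider a chosen successor $\alpha_1*\alpha_2$, which comes from an atom $\alpha=\PU{\emp}{p(\vec u)}{\vec u}{\vec v}$ and from a rule for $p(\vec u)$. Let $\hat\alpha_1,\hat\alpha_2$ be the two predicate atoms of this rule, with its existential variables regarded as new formal parameters. They can be ordered so that $\hat\alpha_1$ does not contain the root of $\hat\alpha_2$. We apply \rn{HD} with the root of $\alpha_1$, and then with the root of $\alpha_2$. Taking $\alpha'=\hat\alpha_1$ and then $\alpha'=\hat\alpha_2$ in (\ref{eq:split}), both times with $\beta_2=\emp$ and with $\vec z$ empty, we obtain among other formulas
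\[
\Phi_{\hat\alpha_1*\hat\alpha_2\multimap p(\vec u)}[\dots]*\alpha_1*\alpha_2 .
\]
From this formula \rn{UR} produces $\pi*\chi*\alpha_1*\alpha_2$. The conjunct $\rho$ is carried along unchanged. Since \rn{HD} and \rn{UR} generate all alternatives, each stage can be carried out for all the chosen successors, after which \rn{W} deletes the other formulas.

A disequation $\chi=(a\nq a')$ is removed by \rn{TD}, with $\chi'=(a\approx a')$. The second premise is an axiom \rn{TC}, because $a$ and $a'$ are distinct variables. In the first premise, \rn{TS} deletes $\chi$ from the left. Finally, the frame rule removes $\pi$.

If $\Delta$ has at most two atoms, then the numbers of variables, cases and successors are bounded. As arities are bounded, each application of \rn{HD} creates a number of formulas that is linear in the number of predicates. This gives the size bound.
\end{proof}

We denote by $\Delta[y]$ the result of replacing the first argument of every atom of $\Delta$ by $y$. We call $\Delta$ \emph{regular} if it is a single $\avoid$ atom, or if it consists of $\safe_q(x)$ and of atoms with the predicates $\scan_q$ and $\chk^b_q$, for one non-final state $q$.

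\begin{lemma}\label{lem:fork}
If $\Delta$ is regular, then in the case of a fork $\Delta'$ can be chosen so that $\tree(y)*\tree(z)\vdash\Delta'$ follows by one application of \rn{SC} from $\tree(y)\vdash\Delta[y]$, $\tree(z)\vdash\Delta[z]$ and axioms.
\end{lemma}
\begin{proof}
For an $\avoid$ atom we take $\Delta'=\Delta[y]*\Delta[z]$ and $\mathcal I=\mathcal J=\{\{1\}\}$. Otherwise let $\Delta=\safe_q(x),\alpha_1,\dots,\alpha_r$. We choose the successors
\[
\safe_q(y)*\safe_q(z),\qquad\safe_q(y)*\alpha_j[z],\qquad\alpha_j[y]*\tree(z)\qquad(1\leq j\leq r).
\]
Let $P$ be the set of indices of the formulas of the third kind, and let $\bar P$ be the set of the other indices. We take
\[
\mathcal I=\{P\cup\{j\}\mid j\in\bar P\},\qquad\mathcal J=\{\{j\}\mid j\in P\}\cup\{\bar P\}.
\]
These are antichains. If the complement of a set $X$ includes no member of $\mathcal J$, then $X$ includes $P$ and meets $\bar P$, so it includes a member of $\mathcal I$. Every first premise is $\tree(y)\vdash\Delta[y]$. The second premises are $\tree(z)\vdash\tree(z)$ and $\tree(z)\vdash\Delta[z]$.
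\end{proof}

Consider a family of sequents $\tree(x)\vdash\Delta$ with $\Delta$ regular, which is stable under changing the root. By Lemma~\ref{lem:fork}, forks never lead out of the family. A cherry is closed by \rn{R} whenever $\leaf(y)*\leaf(z)$ is a successor, in particular if $\Delta$ contains a $\safe$ atom. For a letter, we choose successors $\leaf(y)*\alpha_1',\dots,\leaf(y)*\alpha_r'$ and remove $\leaf(y)$ by the frame rule. We then say that the letter \emph{leads to} $\tree(z)\vdash\alpha_1',\dots,\alpha_r'$. In the families below, the displayed variables need not be distinct unless we say so.

\subsection{Validity}

\begin{lemma}\label{lem:erased}
For every machine $M$, the sequent $S_M^\circ$ has a rational proof tree of polynomial size. Each formula of $S_M$ has the same models with and without the disequations, and $S_M$ is valid.
\end{lemma}
\begin{proof}
Let $b=b(q_0)$. Over the rules without disequations, consider the sequents
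\begin{align*}
\tree(x)&\vdash\safe_{q_0}(x),\ \scan_{q_0}(x,o,o),\\
\tree(x)&\vdash\safe_{q_1}(x),\ \chk^b_{q_1}(x,o,d,o),\\
\tree(x)&\vdash\avoid(x,o,o).
\end{align*}
All cherries are closed. A letter leads from the first form to the second by (\ref{r:select}), from the second to the third by (\ref{r:datum}), and from the third to itself. There are boundedly many such sequents up to renaming, so Lemmas~\ref{lem:step} and~\ref{lem:fork} give the first assertion. By Lemma~\ref{lem:sound}, $S_M^\circ$ is valid.

The predicates $\tree$ and $\safe_q$ involve no disequation. Consider an unfolding tree of $\scan_{q_0}(x,o,o)$ in a heap, for the rules without disequations. Each of the parameters $u,v,w$ of an atom is either $o$ or a leaf that was introduced above this atom, and such a leaf differs from all the leaves introduced later. The parameter $v$ of a $\chk$ atom is always of the second kind, so the disequation of (\ref{r:datum}) is true. At a cherry described by $\avoid$, the disequation $y\nq u$ is true if $u$ is of the second kind, and $z\nq w$ is true if $w$ is. If both parameters are $o$, then one of the two disequations is true because the two leaves are distinct. Hence the disequations can be restored, and $S_M$ is valid as well.
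\end{proof}

\subsection{Rejecting Machines}

\begin{lemma}\label{lem:avoid}
The sequents $\tree(x)\vdash\avoid(x,u,u)$ over $\R_M$ have rational proof trees of polynomial size.
\end{lemma}
\begin{proof}
Forks and letters lead to sequents of the same form. In the case of a cherry, the variables $y$ and $z$ are distinct. One of them therefore differs from $u$, so $\leaf(y)*\leaf(z)$ is a successor.
\end{proof}

\begin{lemma}\label{lem:reject}
If $M$ rejects, then $S_M$ has a rational proof tree.
\end{lemma}
\begin{proof}
Let the run have $r$ instructions, and let $b_1,b_2,\dots$ be the bits that it puts. For $t\leq r$, let $q$ be the state reached after $t$ instructions, and let $m$ and $g$ be the numbers of puts and gets among them. Let $\mathcal A_t$ be the family of sequents
\[
\tree(x)\vdash\safe_q(x),\ \scan_q(x,v_m,v_g),\ \big(\chk^{b_k}_q(x,v_{k-1},v_k,v_g)\big)_{g<k\leq m},
\]
for arbitrary variables $x,v_0,\dots,v_m$. Each family is finite up to renaming. The sequent $S_M$ belongs to $\mathcal A_0$. The members of $\mathcal A_r$ are axioms \rn{R}, because $\safe_{\rej}$ is $\tree$.

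Let $t<r$. The right-hand side is regular and contains a $\safe$ atom, so we only have to consider a letter, with bit $c$ and leaf $y$.
\begin{compactitem}
\item If $q$ is a put state, we let $v_{m+1}=y$. The letter leads to a member of $\mathcal A_{t+1}$, whose atom for $k=m+1$ is provided by (\ref{r:select}).
\item If $q$ is a get state, then $g<m$, as the run does not block. If $c=b_{g+1}$ and $y$ is the variable $v_{g+1}$, then we discard the atom for $k=g+1$ and replace the last argument of the $\scan$ atom and of the other $\chk$ atoms by $y$. This leads to a member of $\mathcal A_{t+1}$.
\item Otherwise $q$ is a get state, and either $c\neq b_{g+1}$ or the variables $y$ and $v_{g+1}$ are distinct. Applying (\ref{r:bit}) or (\ref{r:datum}) to $\chk^{b_{g+1}}_q(x,v_g,v_{g+1},v_g)$ leads to $\tree(z)\vdash\avoid(z,v_g,v_g)$, which is covered by Lemma~\ref{lem:avoid}.
\end{compactitem}
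Thus $S_M$ belongs to a finite closed set.
\end{proof}

\subsection{Proofs With Cuts}

The \emph{cut rule} derives $\phi\vdash\Gamma$ from $\phi\vdash\psi,\Gamma$ and $\psi\vdash\Gamma$, where $\psi$ is a conjunction of spatial atoms. In its presence a global condition is needed. A \emph{proof with cuts} is a rational tree of inferences and cuts in which every infinite branch contains infinitely many applications of \rn{SC}. Such a proof is an argument by infinite descent, since \rn{SC} passes to a proper subheap of a countermodel and the other rules keep the heap.

\begin{proposition}\label{prop:cut}
Every sequent $S_M$ has a proof with cuts of polynomial size.
\end{proposition}
\begin{proof}
We write $\rho=\leaf(d)$, $A(x)=\safe_{q_1}(x)$ and $B(x)=\chk^{b(q_0)}_{q_1}(x,o,d,o)$. We treat $S_M$ as in Lemma~\ref{lem:erased}, but keep the leaf of the first letter. This leaves the sequents
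\begin{equation}\label{eq:cut}
\rho*\tree(x)\vdash\rho*A(x),\ \rho*B(x)\qquad(x\neq d),
\end{equation}
to which we apply Lemma~\ref{lem:step}. Cherries are closed by \rn{R}. For a letter, the variables $y$ and $d$ are now distinct, so (\ref{r:datum}) and the frame rule lead to $\tree(z)\vdash\avoid(z,o,o)$. For a fork we must derive $\rho*\tree(y)*\tree(z)\vdash\Gamma$, where
\[
\Gamma=\rho*A(y)*A(z),\quad\rho*A(y)*B(z),\quad\rho*B(y)*\tree(z).
\]
We cut on $\rho*A(y)*\tree(z)$. After weakening, the first premise follows from (\ref{eq:cut}) with root $y$ by framing $\tree(z)$. The second follows from (\ref{eq:cut}) with root $z$ by framing $A(y)$. Every cycle passes through the frame rule of Lemma~\ref{lem:step}, hence through \rn{SC}.
\end{proof}

\section{Undecidability}

\subsection{Accepting Machines}

Assume that $M$ accepts, and let $b_1,\dots,b_m$ be the bits put during its run. We fix an injective store $\s_0$ and a set $D=\{d_0,\dots,d_m\}$ of $m+1$ locations, with $d_0=\s_0(o)$ and $\s_0(x)\notin D$. The \emph{script} is the following sequence of \emph{steps}, each of which is an inner node with one child left open.
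\begin{compactitem}
\item First comes one letter for each instruction of the run, in order. The $k$-th put has the bit $0$ and the datum $d_k$. The $k$-th get has the bit $b_k$ and the datum $d_k$.
\item Then comes, for each pair $(j,k)$ of distinct indices in $\{0,\dots,m\}$, a fork whose left child is a cherry with the leaves $(d_j,d_k)$.
\end{compactitem}
Let $n$ be the number of steps. The leaves occurring in the steps are said to be \emph{marked}.

\begin{definition}
A \emph{blank tree} is a finite binary tree, not reduced to a leaf, with no letter and no marked leaf. An \emph{$n$-tree} is a blank tree. For $i<n$, the \emph{$i$-trees} are defined inductively as follows:
\begin{compactitem}
\item step $i+1$, with an $(i+1)$-tree at its open child, is an $i$-tree;
\item a fork whose subtrees are an $i$-tree and a blank tree, in either order, is an $i$-tree.
\end{compactitem}
In all these trees, the unmarked nodes are labeled by distinct locations outside $D$. The multi-heap $H_\tau$ of a tree $\tau$ has one cell for each node: $(\ell,\ell,\ell)$ for a leaf labeled $\ell$, and $(\ell,\ell_1,\ell_2)$ for a node labeled $\ell$ with children labeled $\ell_1,\ell_2$.
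\end{definition}

A $0$-tree thus plays the script along one branch, with arbitrary delays between the steps. Note that $H_\tau\Vdash\tree(\ell)$, where $\ell$ labels the root of $\tau$.

\begin{lemma}\label{lem:false}
If $\tau$ is a $0$-tree with root $\s_0(x)$, then $(\s_0,H_\tau)$ satisfies neither $\safe_{q_0}(x)$ nor $\scan_{q_0}(x,o,o)$.
\end{lemma}
\begin{proof}
Consider an unfolding tree of one of these atoms whose multiset of cells is $H_\tau$. We first show that it has the shape of $\tau$. An inner node of $\tau$ provides the only cell with its address, and this cell is not a loop. An atom rooted at this address is therefore unfolded by a rule with two predicate atoms, rooted at the labels of the two children. Starting from the root, we obtain an embedding of $\tau$ into the unfolding tree. Both trees have one node per cell of $H_\tau$, so the embedding is a bijection. In particular, $\leaf$ is used exactly at the leaves of $\tau$.

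All the letters of $\tau$ lie on one branch, and their bits drive $\delta$ along the run of $M$. An unfolding tree of $\safe_{q_0}(x)$ would therefore contain $\safe_{\acc}$ after the last letter, but this predicate has no rule.

In an unfolding tree of $\scan_{q_0}(x,o,o)$, the $\scan$ and $\chk$ atoms form a path from the root. This path can only end with (\ref{r:datum}) or (\ref{r:bit}), say at the $l$-th get. Rule (\ref{r:select}) has been used before, say at the $k$-th put. In the last $\chk$ atom we thus have $b=b_k$ and $(u,v,w)=(d_{k-1},d_k,d_{l-1})$. The last rule requires $d_l\neq d_k$ or $b_l\neq b_k$, so $k\neq l$. Consequently the subtree below contains a cherry with the leaves $(d_{k-1},d_{l-1})$. This cherry must be described by an $\avoid$ atom with $(u,w)=(d_{k-1},d_{l-1})$, and neither of the two rules for cherries applies.
\end{proof}

We now show that a proof with bounded left-hand sides cannot avoid these multi-heaps. A proof can exclude the reuse of a datum by keeping its cell on the left. However, it must eventually separate the subtrees created by repeated forks, and the cell can follow only one of the two parts.

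\begin{lemma}\label{lem:accept}
If $M$ accepts, then in every proof tree for $S_M$ the number of spatial atoms in the left-hand sides is unbounded. In particular, $S_M$ has no rational proof tree.
\end{lemma}
\begin{proof}
Consider a proof tree in which this number is bounded. A \emph{position} consists of a node $\phi\vdash\Gamma$, a view $(\s,G)$ of it, an index $i\leq n$, a heap $\h$, and finite sets $Z$ and $U$ of locations, such that:
\begin{compactitem}
\item $Z$ is nonempty and disjoint from $D\cup\dom(\h)$;
\item $G=G_0+\{\tree(\ell)\mid\ell\in Z\}$, where $\h\Vdash G_0$;
\item $U$ contains $D$, $Z$ and the locations occurring in $\h$.
\end{compactitem}
A \emph{completion} of the position is a multi-heap $\h+\sum_{\ell\in Z}H_{\tau_\ell}$, where $\tau_\ell$ has root $\ell$, one of these trees is an $i$-tree and the others are blank, and their unmarked nodes other than the roots have pairwise distinct labels outside $U$. The position is \emph{bad} if no completion $H$ satisfies $(\s,H)\Vdash\Gamma$.

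By Lemma~\ref{lem:false}, the root of the proof tree has a bad position, with $\s=\s_0$, $i=0$, $\h=\emptyset$, $Z=\{\s_0(x)\}$ and $U=D\cup Z$. In every position, completions exist and satisfy $G$, and the roots in $G$ are distinct. By Lemma~\ref{lem:local}(1), the node of a bad position is not an axiom. Moreover $i<n$, since for $i=n$ the completions are heaps and Lemma~\ref{lem:sound} applies.

We show how to move from a bad position to a bad position at a premise. A location is \emph{fresh} if it is outside $U$, and every fresh location that we choose is immediately added to $U$.
\begin{compactenum}[(a)]
\item \emph{The rule is neutral.} We apply Lemma~\ref{lem:local}(2) with a suitable fresh location $\ell^*$. The new completions are old completions in which $\ell^*$ does not occur, so the new position is bad.

\item \emph{The rule is \rn{UL}, on an atom of $G_0$.} We choose the rule instance by which $\h$ satisfies this atom. The completions are unchanged.

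\item \emph{The rule is \rn{UL}, on $\tree(\ell)$ with $\ell\in Z$, and $\dom(\h)\cap D\neq\emptyset$.} We choose the rule for forks, with fresh children $\ell_1,\ell_2$. We add $(\ell,\ell_1,\ell_2)$ to $\h$, and replace $\ell$ by $\ell_1$ and $\ell_2$ in $Z$. In a new completion, the tree rooted at $\ell$ is an $i$-tree if one of its subtrees is, and is blank otherwise. Hence every new completion is an old one.

\item \emph{The rule is \rn{UL}, on $\tree(\ell)$ with $\ell\in Z$, and $\dom(\h)\cap D=\emptyset$.} We place step $i+1$ at $\ell$ and choose the matching rule. The open child gets a fresh label $\ell'$, and the cherry of the step, if there is one, gets a fresh root. We add to $\h$ the cells of the step and, for every other element of $Z$, the cells of a cherry with this root and with fresh leaves. The result is a heap, because $\dom(\h)\cap D=\emptyset$ and the marked leaves of one step have distinct labels. We replace $Z$ by $\{\ell'\}$ and $i$ by $i+1$. Again every new completion is an old one.

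\item \emph{The rule is \rn{SC}.} The decomposition $G=G_1+G_2$ induces decompositions $Z=Z_1\cup Z_2$ and $\h=\h_1+\h_2$. By symmetry we may assume that $Z_1\neq\emptyset$ and that, if also $Z_2\neq\emptyset$, then
\[
|\dom(\h_1)\cap D|\leq|\dom(\h_2)\cap D|.
\]
Let $H_2$ consist of $\h_2$ and of a cherry with fresh leaves at each element of $Z_2$. This is a heap satisfying $G_2$, so by Lemma~\ref{lem:sound} it satisfies the right-hand sides of all second premises. We move to the premise given by Lemma~\ref{lem:local}(3), with the view $(\s,G_1)$, the heap $\h_1$ and the set $Z_1$. If $H_1$ is a new completion, then $H_1+H_2$ is an old one. Hence the new position is bad.
\end{compactenum}

These moves define an infinite branch. Move (d) occurs only finitely often, because it increases $i$. After its last occurrence, the number $\nu=|\dom(\h)\cap D|$ never increases, so it is constant from some point on. If this constant is $0$, then (c) no longer occurs. If it is positive, then $Z_2=\emptyset$ in all later moves (e), as otherwise $\nu$ would drop to at most $\nu/2$. Then $|Z|$ never decreases, and it increases at each move (c). Since the left-hand sides are bounded, (c) occurs only finitely often in this case too.

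Eventually only the moves (a), (b) and (e) occur. None of them increases the deficit of $(\h,G_0)$, and (b) decreases it. The branch thus contains finitely many applications of \rn{UL}, which contradicts Proposition~\ref{prop:progress}.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Undecidability]\label{thm:undec}
For every theory $\T$, it is undecidable whether a valid sequent has a rational proof tree in the calculus of \cite{EP}. This holds already for the sequents $S_M$, which have the left-hand side $\tree(x)$, simple rules with predicates of arity at most $4$, and no $\T$-atoms other than disequations whose deletion preserves the models of each formula of the sequent.
\end{theorem}
\begin{proof}
The sequent $S_M$ is computable from $M$, and it has the stated properties by Lemma~\ref{lem:erased}. By Lemmas~\ref{lem:reject} and~\ref{lem:accept}, the set of machines $M$ such that $S_M$ has a rational proof tree contains all the rejecting machines and no accepting machine. It is undecidable by Proposition~\ref{prop:insep}.
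\end{proof}

We call the calculus \emph{effective} if one can decide whether a given conclusion and given premises form an inference. This is so, for instance, if $\T$ only contains $\approx$, $\nq$ and $\mathtt{false}$ and the order $\prec$ is decidable.

\begin{theorem}[Proof size]\label{thm:size}
Assume that the calculus is effective. For every computable function $f$ there is a machine $M$ such that $S_M$ has a rational proof tree, but none of size at most $f(\mathit{size}(S_M))$. In contrast, for all $M$, the sequent $S_M^\circ$ has a rational proof tree of polynomial size and $S_M$ has a proof with cuts of polynomial size.
\end{theorem}
\begin{proof}
Assume that $f$ refutes the first assertion. Then $S_M$ has a rational proof tree iff a renaming of $S_M$ belongs to a closed set of total size at most $f(\mathit{size}(S_M))$. There are finitely many sets of this size. One can decide which of them are closed, because the number of premises of an inference is computably bounded in terms of its conclusion, and only finitely many renamings of the candidate premises need to be tried. This contradicts Theorem~\ref{thm:undec}. The second assertion restates Lemma~\ref{lem:erased} and Proposition~\ref{prop:cut}.
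\end{proof}

\begin{remark}\label{rem:robust}
The proof of Lemma~\ref{lem:accept} uses the axioms and the neutral rules only through Lemma~\ref{lem:local}(1,2) and Proposition~\ref{prop:progress}. Theorem~\ref{thm:undec} therefore persists if one adds any axioms and rules satisfying Lemma~\ref{lem:local}(1,2), and requires infinite branches to contain infinitely many applications of \rn{UL}. Examples are case analysis on arbitrary $\T$-formulas, duplication of $\T$-atoms, and unrestricted unfolding, instantiation or contraction on the right.
\end{remark}

\section{Left-Terminating Sequents}

If the theory is closed under negation, then valid left-terminating sequents have finite proof trees \cite[Theorem 68]{EP}. We show that these trees do not obey the bound $2^{2^{O(N^3)}}$ obtained for the empty theory \cite[Theorem 83]{EP}. For $n\geq1$, consider the rule for $\leaf$ and the following simple rules, where $0\leq i<n$ and $y,z$ are existentially quantified:
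\begin{align*}
t_0(x,o)&\Leftarrow x\mapsto(o,o)\ \mid\ x\mapsto(x,o)\ \mid\ x\mapsto(o,y)*\leaf(y)\\
t_{i+1}(x,o)&\Leftarrow x\mapsto(y,z)*t_i(y,o)*t_i(z,o)\\
\noloop(x,o)&\Leftarrow x\mapsto(o,o)\ \mid\ x\mapsto(x,o)\\
&\qquad\mid\ x\mapsto(y,z)*\noloop(y,o)*\noloop(z,o)\\
\rest(x,o,u)&\Leftarrow\gamma*x\nq u
\end{align*}
In the last line, $\gamma$ ranges over the six formulas
\begin{gather*}
x\mapsto(o,o),\qquad x\mapsto(x,o),\qquad x\mapsto(x,x),\qquad x\mapsto(o,u),\\
x\mapsto(o,y)*\rest(y,o,u),\qquad x\mapsto(y,z)*\rest(y,o,u)*\rest(z,o,u).
\end{gather*}
Let $K_n$ be the sequent
\[
t_n(x,o)\vdash\noloop(x,o),\ \exists u.(\rest(x,o,u)*\leaf(u)).
\]
It is left-terminating. With indices written in binary, its size is $O(n\log n)$ and its width is $N=O(\log n)$.

\begin{theorem}\label{thm:finite}
The sequent $K_n$ is valid. For every theory $\T$, each of its proof trees contains at least $2^{2^n}=2^{2^{2^{\Omega(N)}}}$ sequents that are pairwise distinct up to renaming.
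\end{theorem}
\begin{proof}
A model of $t_n(x,o)$ in which the third rule for $t_0$ is never used satisfies $\noloop(x,o)$. Otherwise, let $u$ denote the leaf created by one use of this rule. All the other cells have a different address, and together they satisfy $\rest(x,o,u)$. Thus $K_n$ is valid.

We fix an injective store $\s_0$ and let $\omega=\s_0(o)$. We label the complete binary tree of depth $n$ by distinct locations other than $\omega$, with $\s_0(x)$ at the root. Let $W$ consist of these labels and $\omega$. For $\lambda\in\{0,1\}^{2^n}$, let $\h_\lambda$ be the model of $t_n(x,o)$ on this tree in which the $j$-th node of depth $n$ uses the first rule for $t_0$ if $\lambda_j=0$, and the second rule otherwise. This heap contains no loop.

We call a multi-heap \emph{spoiled} if its locations belong to $W$, it contains exactly one loop, the address $\ell$ of this loop is not $\omega$, and exactly one other cell has the address $\ell$. No spoiled multi-heap satisfies the right-hand side of $K_n$ under $\s_0$. Indeed, $\noloop$ could produce the loop only by its third rule, which would need three cells with the address $\ell$. The second formula requires a loop whose address is shared by no other cell.

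Fix a proof tree and a word $\lambda$. We follow a branch, with views $(\s,G)$ satisfying two conditions: $G$ is obtained from $t_n(\s_0(x),\omega)$ by unfolding according to $\h_\lambda$, and no spoiled multi-heap satisfies the right-hand side under $\s$. Assume that $G$ still contains a predicate atom, and let $\ell'$ be the label of a node of depth $n$ in the subtree described by this atom. For any other address $\ell$ of $\h_\lambda$, replacing the cell at $\ell'$ by the two cells $(\ell',\omega,\ell)$ and $(\ell,\ell,\ell)$ turns $\h_\lambda$ into a spoiled multi-heap $H^\ell$ with $H^\ell\Vdash G$.
\begin{compactitem}
\item The node is not an axiom, by Lemma~\ref{lem:local}(1) applied to any $H^\ell$.
\item The rule is not \rn{SC}. Otherwise we have $G=G_1+G_2$ and $\h_\lambda=\h_1+\h_2$ with $\h_j\Vdash G_j$, where the predicate atom belongs to $G_2$, say. As $G_1$ is nonempty, we can choose $\ell\in\dom(\h_1)$. Then $H^\ell=\h_1+\h_2'$, where $\h_2'$ is a heap satisfying $G_2$. By Lemmas~\ref{lem:sound} and~\ref{lem:local}(3), $H^\ell$ satisfies the right-hand side, a contradiction.
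\item For \rn{UL} we choose the premise prescribed by $\h_\lambda$. For a neutral rule we apply Lemma~\ref{lem:local}(2) with $\ell^*\notin W$. Both conditions are preserved.
\end{compactitem}
Only finitely many unfoldings are possible. By Proposition~\ref{prop:progress}, we therefore reach a node at which $G$ contains no predicate atom. The spatial part of its left-hand side is an instance of the complete unfolding of $t_n(x,o)$ given by $\lambda$. No two variables have been identified, since their values in $G$ are distinct. The points-to atoms thus form an ordered tree from which $\lambda$ can be read, whatever the names of the variables. Hence distinct words $\lambda$ give sequents that are not renamings of one another.
\end{proof}

\section{Discussion}

The three theorems are statements about a calculus. They do not make entailment any harder, since all our sequents are valid for simple reasons. They show that equations and disequations cannot simply be left to the theory rules, which explains why \cite{EP} removes them before invoking its termination result. If they are kept, then redundant atoms suffice to make the existence of a rational proof undecidable.

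The proofs also locate the missing information. Lemma~\ref{lem:accept} depends on the fact that a premise of \rn{SC} may allocate a location that belongs to the other part of the heap. The calculus of Tatsuta, Nakazawa and Kimura \cite{TNK19} has atoms stating that a variable is not allocated, and it is complete for a class of definitions that contains the simple ones. The sequents of \cite{EP25} carry a multiset of unallocated variables for a similar purpose. Our lower bounds do not apply to these systems. By Remark~\ref{rem:robust}, stronger theory reasoning or more liberal unfolding on the right cannot replace such a mechanism.

Some questions remain open. We use branching on the left to force a proof to forget, and we do not know whether rational provability is decidable for lists, or for predicates of arity less than $4$. Theorem~\ref{thm:size} concerns the total size of the distinct sequents in a proof, and we have not proved the corresponding statement for their number alone. Finally, it would be useful to know whether the calculus extended with cuts has a rational proof for every valid sequent over equations and disequations.

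\begin{thebibliography}{99}

\bibitem{BS11}
J.~Brotherston and A.~Simpson.
\newblock Sequent calculi for induction and infinite descent.
\newblock {\em Journal of Logic and Computation}, 21(6):1177--1216, 2011.

\bibitem{EIP20}
M.~Echenim, R.~Iosif, and N.~Peltier.
\newblock Entailment checking in separation logic with inductive definitions is 2-EXPTIME hard.
\newblock In {\em LPAR 2020}, volume~73 of {\em EPiC Series in Computing}, pages 191--211, 2020.

\bibitem{EP}
M.~Echenim and N.~Peltier.
\newblock A proof procedure for separation logic with inductive definitions and theory reasoning.
\newblock arXiv:2201.13227, version dated June 2022.

\bibitem{EP22}
M.~Echenim and N.~Peltier.
\newblock Two results on separation logic with theory reasoning.
\newblock In {\em ASL 2022}. arXiv:2206.09389.

\bibitem{EP25}
M.~Echenim and N.~Peltier.
\newblock Tractable and intractable entailment problems in separation logic with inductively defined predicates.
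\newblock {\em Fundamenta Informaticae}, 194(1), 2025.

\bibitem{Har80}
J.~Hartmanis.
\newblock On the succinctness of different representations of languages.
\newblock {\em SIAM Journal on Computing}, 9(1):114--120, 1980.

\bibitem{IRS13}
R.~Iosif, A.~Rogalewicz, and J.~Simacek.
\newblock The tree width of separation logic with recursive definitions.
\newblock In {\em CADE-24}, volume 7898 of {\em LNCS}, 2013.

\bibitem{IO01}
S.~S. Ishtiaq and P.~W. O'Hearn.
\newblock BI as an assertion language for mutable data structures.
\newblock In {\em POPL 2001}, pages 14--26, 2001.

\bibitem{KNTU20}
D.~Kimura, K.~Nakazawa, T.~Terauchi, and H.~Unno.
\newblock Failure of cut-elimination in cyclic proofs of separation logic.
\newblock {\em Computer Software}, 37(1):39--52, 2020.

\bibitem{Man74}
Z.~Manna.
\newblock {\em Mathematical Theory of Computation}.
\newblock McGraw-Hill, 1974.

\bibitem{MPZ23}
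C.~Matheja, J.~Pagel, and F.~Zuleger.
\newblock A decision procedure for guarded separation logic: Complete entailment checking for separation logic with inductive definitions.
\newblock {\em ACM Transactions on Computational Logic}, 24(1), 2023.

\bibitem{NSV04}
F.~Neven, T.~Schwentick, and V.~Vianu.
\newblock Finite state machines for strings over infinite alphabets.
\newblock {\em ACM Transactions on Computational Logic}, 5(3):403--435, 2004.

\bibitem{OBT}
Y.~Oda, J.~Brotherston, and M.~Tatsuta.
\newblock The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions.
\newblock arXiv:2106.11798.

\bibitem{OP99}
P.~W. O'Hearn and D.~J. Pym.
\newblock The logic of bunched implications.
\newblock {\em Bulletin of Symbolic Logic}, 5(2):215--244, 1999.

\bibitem{Rey02}
J.~C. Reynolds.
\newblock Separation logic: A logic for shared mutable data structures.
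\newblock In {\em LICS 2002}, 2002.

\bibitem{Rog67}
H.~Rogers.
\newblock {\em Theory of Recursive Functions and Effective Computability}.
\newblock McGraw-Hill, 1967.

\bibitem{TNK19}
M.~Tatsuta, K.~Nakazawa, and D.~Kimura.
\newblock Completeness of cyclic proofs for symbolic heaps with inductive definitions.
\newblock In {\em APLAS 2019}, volume 11893 of {\em LNCS}, pages 367--387, 2019. See also arXiv:1804.03938.

\end{thebibliography}
\end{document}
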